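# Maximal angles in Parrilo's hierarchy for the copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Parrilo's cones $\mathcal K_n^{(0)}\subseteq\mathcal K_n^{(1)}\subseteq\cdots$ are the standard sum-of-squares approximations of the cone of copositive matrices of order $n$. We prove that, for all $n\ge2$ and $r\ge0$, the maximal angle of $\mathcal K_n^{(r)}$ lies between $\pi-4n^{-1/8}$ and $\pi-c(r+2)^{-4}n^{-1/8}$, where $c>0$ is an absolute constant. At every fixed level, the gap to $\pi$ therefore has the same order as for a positive semidefinite matrix against a nonnegative matrix. At a level close to $\sqrt n$, the gap is $O(n^{-1/4}\sqrt{\log n})$. It follows that every antipodal pair of the copositive cone contains a matrix with no Parrilo certificate below level $n^{1/32-o(1)}$. The main tool is a dimension-free estimate, obtained by differentiating a certificate four times. It also yields a sharp limit on the upper restricted isometry bounds that a fixed level can certify for any matrix with unit columns.

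**Keywords** Maximal angle · Convex cones · Copositive matrices · Parrilo hierarchy · Sums of squares · Degree lower bounds

**Mathematics Subject Classification** 15B48 · 52A40 · 90C22 · 90C23

## 1 Introduction

The maximal angle of a convex cone measures how close the cone comes to containing a line (cf. Iusem and Seeger 2005). Its study for copositive matrices began with Hiriart-Urruty and Seeger (2010), who found the value $3\pi/4$ in order two. Goldberg and Shaked-Monderer (2014) showed that the angle tends to $\pi$ with the order, by opposing a positive semidefinite matrix to an entrywise nonnegative one. Such pairs were then analyzed and computed by Seeger and Sossa (2016, Section 4.1), de Oliveira et al. (2023) and Barbarino et al. (2025). These are the two kinds of matrices whose copositivity is evident. The present paper asks how much is gained by admitting all matrices whose copositivity is certified at a given level of Parrilo's sum-of-squares hierarchy.

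Let $\mathrm{Sym}(n)$ be the space of real symmetric matrices of order $n\ge 2$, with the trace inner product and the Frobenius norm $\|\cdot\|$. For nonzero closed convex cones $\mathcal K,\mathcal L$ in this space, put

$$\Theta(\mathcal K,\mathcal L):=\max\{\arccos\langle A,B\rangle: A\in\mathcal K,\ B\in\mathcal L,\ \|A\|=\|B\|=1\}$$

and $\theta_{\max}(\mathcal K):=\Theta(\mathcal K,\mathcal K)$. A pair attaining $\theta_{\max}(\mathcal K)$ is an *antipodal pair* of $\mathcal K$. The symbols $\mathcal P_n$, $\mathcal N_n$ and $\mathcal C_n$ denote the cones of positive semidefinite, entrywise nonnegative, and copositive matrices. Thus $M\in\mathcal C_n$ means that $x^TMx\ge0$ for all $x\ge0$. The *Parrilo cone of level* $r$ is

$$\mathcal K_n^{(r)}:=\Big\{M\in\mathrm{Sym}(n):\ \Big(\sum_i y_i^2\Big)^r\sum_{i,j}M_{ij}y_i^2y_j^2\ \text{ is a sum of squares of polynomials}\Big\}.$$

One has

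$$\mathcal P_n+\mathcal N_n=\mathcal K_n^{(0)}\subseteq\mathcal K_n^{(1)}\subseteq\cdots\subseteq\mathcal C_n,$$

and the union of these cones contains the interior of $\mathcal C_n$ (cf. Parrilo 2000). Our main result, Theorem 4.2, is that

$$\frac{c}{(r+2)^{4}}\,n^{-1/8}\ \le\ \pi-\theta_{\max}\big(\mathcal K_n^{(r)}\big)\ \le\ \pi-\Theta(\mathcal P_n,\mathcal N_n)\ \le\ 4\,n^{-1/8}\tag{1}$$

for all $n\ge2$ and $r\ge0$, with an absolute constant $c>0$. No fixed level improves on level zero by more than a constant factor, and no level $n^{o(1)}$ changes the exponent $1/8$. A level close to $\sqrt n$ does change it (Proposition 4.4).

Nearly opposite copositive matrices appear whenever a large quadratic form is bounded on the orthant by a small one. Below, $I_n$ is the identity matrix and $J_n$ is the matrix of ones.

*Example 1.1* Let $Z$ be a symmetric sign matrix. The discrepancy bound

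$$|x^TZx|\le\eta\big(\sqrt n\,\|x\|^2+\|x\|_1^2\big)\quad\text{for all }x\ge0$$

says that the two matrices $\eta(\sqrt nI_n+J_n)\pm Z$ are copositive. Their angle is $\pi-O(\eta)$. By (1), level $r$ cannot certify this bound with $\eta$ of smaller order than $(r+2)^{-4}n^{-1/8}$, however $Z$ is chosen.

*Example 1.2* Let $V$ be a $d\times n$ matrix with unit columns. In compressed sensing, the upper restricted isometry property of order $k$ is used in the form

$$\|Vx\|^2\le a\big(\|x\|^2+\|x\|_1^2/k\big)\tag{2}$$

(cf. Needell and Tropp 2009, Proposition 3.5). On the orthant, (2) says that $a(I_n+J_n/k)-V^TV$ is copositive. Random matrices satisfy (2) with bounded $a$ and $k$ of order $d/\log n$ (cf. Baraniuk et al. 2008). We show that, for bounded $a$ and $1\le k\le\sqrt n$, a certificate of fixed level forces $k=O(d^{2/3})$. The exponent $2/3$ is attained.

The new part of (1) is the first inequality. The last one comes from the construction of Goldberg and Shaked-Monderer (2014). The closest earlier bound in the other direction is that of Zhang (2024, Corollary 1.17) on square energies of graphs, which rests on a triangle count that he attributes to Räty, Sudakov and Tomon. It gives a gap of at least $cn^{-1/8}$ between an adjacency matrix and a positive semidefinite matrix. The order of $\pi-\Theta(\mathcal P_n,\mathcal N_n)$ should therefore be regarded as essentially known. That argument uses the eigenvalues of the two matrices, and membership in $\mathcal K_n^{(r)}$ gives no evident control of eigenvalues.

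Limitations of Parrilo's cones in a fixed order were found by Dickinson et al. (2013) and by Laurent and Vargas (2023), who reduce a certificate to level zero by a degenerating diagonal scaling or by a zero row. See also Shen and Zhong (2026) on separating consecutive levels. In high dimension, sum-of-squares lower bounds are usually proved by constructing pseudo-moments, for a random instance (Barak et al. 2019), for a particular algebraic one (Kunisky and Yu 2023), or by lifting from degree two to degree four (Mohanty et al. 2020). Inequality (1) concerns all instances at once, and we prove it by working on the certificate itself. The use of Markov's inequality for polynomials in degree lower bounds goes back at least to Stengle (1996).

The paper is organized as follows. Section 2 bounds a nonnegative matrix that is dominated on the orthant. Section 3 is the core of the work: it bounds the distance to $\mathcal P_n$ of a dominated matrix in $\mathcal K_n^{(r)}$. Section 4 proves (1) and draws the consequences.

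### 1.1 Preliminary material

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on $n$ or $r$. We write $\preceq$ for the semidefinite order, $\|\cdot\|_{\rm op}$ for the operator norm, and $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$. Let $\mathcal D_n:=\mathcal P_n\cap\mathcal N_n$. For $E\in\mathcal D_n$, put

$$\rho(E):=(\operatorname{tr}E)^{1/4}\,\|E\|^{3/4}.$$

Since $\|E\|\le\operatorname{tr}E\le\sqrt n\,\|E\|$, one has

$$\|E\|\le\rho(E)\le n^{1/8}\|E\|.\tag{3}$$

The following form of a certificate is well known (cf. Zuluaga et al. 2006).

**Proposition 1.3** *Let $M\in\mathcal K_n^{(r)}$. There are polynomials $f_1,\dots,f_K$ and exponents $\beta_1,\dots,\beta_K\in\{0,1\}^n$, with $|\beta_k|+2\deg f_k\le r+2$, such that*

$$(x_1+\dots+x_n)^r\,x^TMx=\sum_{k=1}^K x^{\beta_k}f_k(x)^2 .$$

*Proof* The polynomial defining $\mathcal K_n^{(r)}$ is a sum of squares $g(y)^2$ with $\deg g\le r+2$. Write $g(y)=\sum_{\beta\in\{0,1\}^n}y^\beta f_\beta(y_1^2,\dots,y_n^2)$. Averaging over the sign changes of the variables removes the cross terms of $g^2$. It remains to put $x_i=y_i^2$. □

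**Proposition 1.4** *For all $n\ge2$, one has $\pi-\Theta(\mathcal P_n,\mathcal N_n)\le4n^{-1/8}$.*

*Proof* Let $\varepsilon_n$ denote the left-hand side. It is nonincreasing in $n$, and $\varepsilon_2=\pi/4$. This settles the case $n<27$. For a prime power $q$ and $n_q:=(q+1)(q^3+1)$, Goldberg and Shaked-Monderer (2014) prove that

$$\cos\varepsilon_{n_q}\ge\frac{\sqrt{q^2+1}}{q+1}.$$

Hence $\sin^2\varepsilon_{n_q}\le2/q$. If $n\ge27$, let $q\ge2$ be the largest power of two with $n_q\le n$. Then $n<n_{2q}\le21q^4$, so that $\varepsilon_n\le(\pi/2)\sqrt{2/q}\le4n^{-1/8}$. □

## 2 A nonnegative matrix versus the copositive cone

The quantity $\rho(E)$ first appears in the next proposition. No certificate is involved here.

**Proposition 2.1** *Let $N\in\mathcal N_n$ and $E\in\mathcal D_n$ be such that $E-N\in\mathcal C_n$. Then $\|N\|\le2\rho(E)$.*

*Proof* For $x,y\ge0$,

$$2x^TNy\le(x+y)^TN(x+y)\le(x+y)^TE(x+y)\le2x^TEx+2y^TEy .$$

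Let $U,V$ be nonnegative matrices of order $n$. Apply this inequality to $x=tUe_i$ and $y=t^{-1}Ve_i$, sum over $i$, and minimize over $t>0$. One gets

$$\operatorname{tr}(U^TNV)\le2\,\langle E,UU^T\rangle^{1/2}\langle E,VV^T\rangle^{1/2}.$$

The choice $(U,V)=(N,N^2)$ gives $\|N^2\|^2\le2\|E\|\,\|N^2\|^{3/2}$, that is, $\|N^2\|\le4\|E\|^2$. The choice $(U,V)=(I_n,N)$ then gives

$$\|N\|^2\le2(\operatorname{tr}E)^{1/2}\big(\|E\|\,\|N^2\|\big)^{1/2}\le4\rho(E)^2 .\qquad\square$$

## 3 A Parrilo cone versus the copositive cone

A matrix of $\mathcal K_n^{(r)}$ that is dominated by $E$ on the orthant may be much larger than $\rho(E)$. The next theorem says that a matrix much larger than $(r+2)^4\rho(E)$ must then be positive semidefinite up to a small relative error.

**Theorem 3.1** *Let $M\in\mathcal K_n^{(r)}$ and $E\in\mathcal D_n$ be such that $E-M\in\mathcal C_n$. Then*

$$\operatorname{dist}(M,\mathcal P_n)\le C\,\big[(r+2)^4\rho(E)\big]^{2/3}\,\|M\|^{1/3}.$$

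The proof takes up this section. We differentiate a certificate twice at a suitable positive point. This expresses $M$ as the sum of a positive semidefinite matrix, a nonnegative matrix and two cross terms. The nonnegative matrix and the first cross term are controlled by the domination. For the second cross term, we use that the fourth derivatives of a quadratic form vanish.

If $E=0$, then $M=0$. So, by homogeneity, assume that $\|E\|=1$. Since the cones are nested, assume also that $r$ is even. Put

$$\ell:=\frac r2+1,\qquad\delta:=\frac1{100\,\ell^2},\qquad\alpha:=\rho(E)=(\operatorname{tr}E)^{1/4}\ge1 .$$

### 3.1 Derivatives of a certificate

Let $b:=n^{-1/2}(1,\dots,1)^T$ and $s(x):=\langle b,x\rangle$. The certificate will be expanded at the point $w$ with components

$$w_i:=\big(b_i^2+\alpha^{-4}E_{ii}\big)^{1/2}>0 .$$

Note that $\|w\|^2=2$ and $s(w)\ge1$. For $v\in\mathbb R^n$, let $|v|$ be the vector of absolute values and put

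$$\nu(v):=\big(|v|^TE\,|v|\big)^{1/2}.$$

Because $E\in\mathcal D_n$, the function $\nu$ is subadditive and nondecreasing on the orthant. Moreover, $\nu(v)\le\|v\|$. Call $v$ *admissible* if $s(|v|)\le1$. We shall use two kinds of admissible vectors:

- the unit vectors, for which $\nu\le1$;
- the vectors $e_i/w_i$, for which $\nu\le\alpha^2$.

After rescaling the polynomials of Proposition 1.3, one has

$$x^TMx=\sum_{k=1}^Kx^{\beta_k}F_k(x)^2\quad\text{if }s(x)>0,\qquad F:=s^{1-\ell}\,(f_1,\dots,f_K)^T,\tag{4}$$

with $\deg f_k\le\ell$ and $|\beta_k|\le2\ell$. Define

$$\Phi(h):=F(w+\delta h),\qquad\Omega(h):=\operatorname{Diag}\big((w+\delta h)^{\beta_1},\dots,(w+\delta h)^{\beta_K}\big).$$

For $h$ near the origin, (4) reads

$$(w+\delta h)^TM(w+\delta h)=\Phi(h)^T\,\Omega(h)\,\Phi(h).\tag{5}$$

Write $\Phi[v_1,\dots,v_q]$ and $\Omega[u_1,\dots,u_p]$ for the derivatives at $h=0$ in the indicated directions. An empty list stands for the value at $0$. The entries of $\Omega(h)$ are polynomials in $h$ with nonnegative coefficients. Hence $\Omega[u_1,\dots,u_p]$ is a nonnegative diagonal matrix whenever $u_1,\dots,u_p\ge0$.

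The essential feature of the next bound is that its right-hand side involves the sum of the values of $\nu$, and not their product.

**Lemma 3.2** *Let $0\le p,q\le4$. Let $u_1,\dots,u_p\ge0$ and $v_1,\dots,v_q$ be admissible. Then*

$$\big\|\Omega[u_1,\dots,u_p]^{1/2}\,\Phi[v_1,\dots,v_q]\big\|\le C\Big(1+\sum_{j=1}^p\nu(u_j)+\sum_{j=1}^q\nu(v_j)\Big).$$

*Proof* By splitting each $v_j$ into its positive and negative parts, one may suppose that $v_j\ge0$. Let $u:=u_1+\dots+u_p$ and consider the seminorm $\|\xi\|_*:=\|\Omega(u)^{1/2}\xi\|$ on $\mathbb R^K$. The matrix $\Omega[u_1,\dots,u_p]$ is the coefficient of $t_1\cdots t_p$ in $\Omega(\sum_jt_ju_j)$, a polynomial with nonnegative coefficients. Therefore $\Omega[u_1,\dots,u_p]\preceq\Omega(u)$, and it suffices to estimate $\|\Phi[v_1,\dots,v_q]\|_*$.

By polarization,

$$q!\,\Phi[v_1,\dots,v_q]=\sum_{S\subseteq\{1,\dots,q\}}(-1)^{q-|S|}\,\Phi[z_S,\dots,z_S],\qquad z_S:=u+\sum_{j\in S}v_j .$$

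Fix $z=z_S$ and put $\kappa:=\sqrt2+\nu(z)$. Since $\nu$ is subadditive, it is enough to prove that $\|\Phi[z,\dots,z]\|_*\le C\kappa$.

For $\lambda\in[\delta,1]$, one has $w+\lambda z\ge w+\delta u\geq 0$. So (4) and the copositivity of $E-M$ yield

$$\|F(w+\lambda z)\|_*^2\le(w+\lambda z)^TM(w+\lambda z)\le\nu(w+\lambda z)^2\le\kappa^2.\tag{6}$$

Let $\sigma:=s(z)/s(w)\in[0,8]$ and $t(\lambda):=\lambda/(1+\sigma\lambda)$. Each $f_k(w+\lambda z)$ has degree at most $\ell$ in $\lambda$, and

$$\lambda^j(1+\sigma\lambda)^{-\ell}=t^j(1-\sigma t)^{\ell-j}\qquad(0\le j\le\ell).$$

Consequently,

$$F(w+\lambda z)=(1+\sigma\lambda)\,g(t(\lambda)),\tag{7}$$

where $g$ is a vector polynomial of degree at most $\ell$. As $\lambda$ runs over $[\delta,1]$, the values $t(\lambda)$ cover $[\delta,1/9]$. By (6), $\|g\|_*\le\kappa$ on this interval, whose length exceeds $1/10$.

Markov's inequality states that $\max|\varphi'|\le(2\ell^2/L)\max|\varphi|$ for a real polynomial $\varphi$ of degree at most $\ell$ on an interval of length $L$. Apply it repeatedly to $\langle\xi,\Omega(u)^{1/2}g\rangle$ for unit vectors $\xi$. One obtains $\|g^{(j)}(\delta)\|_*\le(20\ell^2)^j\kappa$ for all $j\geq 0$. Taylor's formula at $\delta$ then gives

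$$\|g^{(j)}(0)\|_*\le e^{1/5}(20\ell^2)^j\kappa .$$

The first four derivatives of $t(\lambda)$ at $0$ are bounded by an absolute constant. Differentiating (7), one concludes that

$$\|\Phi[z,\dots,z]\|_*=\delta^q\,\Big\|\frac{d^q}{d\lambda^q}F(w+\lambda z)\Big|_{\lambda=0}\Big\|_*\le C\delta^q\ell^{2q}\kappa\le C\kappa .\qquad\square$$

For a tuple of indices $\mathbf i=(i_1,\dots,i_p)$, let $\Phi_{\mathbf i}$ and $\Omega_{\mathbf i}$ be the corresponding partial derivatives at $0$, and let $w_{\mathbf i}:=w_{i_1}\cdots w_{i_p}$. The empty tuple is denoted by $0$, with $w_0:=1$. Each tuple defines a positive semidefinite bilinear form on $\mathbb R^K$ and a seminorm:

$$(\xi,\eta)_{\mathbf i}:=\xi^T\Omega_{\mathbf i}\,\eta,\qquad|\xi|_{\mathbf i}:=(\xi,\xi)_{\mathbf i}^{1/2}.$$

**Lemma 3.3** *Let $v\in\mathbb R^n$, $\xi\in\mathbb R^K$, and let $\mathbf i,\mathbf j$ be tuples of length at most four. Then:*

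(a) $|\Phi_0|_0\le C$, $\ |\Phi[v]|_0\le C\|v\|$ *and* $|\Phi[v,v]|_0\le C\|v\|^2$.

(b) $|\Phi[v]|_i^2\le C\alpha^2w_i\|v\|^2$ *for every index $i$.*

(c) $|\Phi_{\mathbf j}|_{\mathbf i}^2\le C\alpha^4\,w_{\mathbf i}\,w_{\mathbf j}^2$.

(d) $\sum_{k=1}^nw_k\,|\xi|^2_{\mathbf ik}\le|\xi|^2_{\mathbf i}$, *where $\mathbf ik$ is the tuple $\mathbf i$ followed by $k$.*

*Proof* Part (a). Use Lemma 3.2 with $p=0$ and unit vectors.

Part (b). Use Lemma 3.2 with a unit vector $v_1$ and with $u_1=e_i/(\alpha^2w_i)$, which is admissible and satisfies $\nu(u_1)\le1$.

Part (c). Use Lemma 3.2 with all directions of the form $e_k/w_k$.

Part (d). A diagonal entry of $\Omega_{\mathbf i}$ is either zero or $\delta^p$ times the value at $w$ of a monomial of degree at most $2\ell$. Euler's identity gives $\sum_kw_k\Omega_{\mathbf ik}\preceq2\ell\delta\,\Omega_{\mathbf i}\preceq\Omega_{\mathbf i}$. □

### 3.2 The second-order identity

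Differentiating (5) twice at the origin, one gets

$$\delta^2M=P+\tfrac12N+R+R^T+Q,\tag{8}$$

where

$$P_{ij}:=(\Phi_i,\Phi_j)_0,\qquad N_{ij}:=|\Phi_0|_{ij}^2,\qquad R_{ij}:=(\Phi_0,\Phi_j)_i,\qquad Q_{ij}:=(\Phi_0,\Phi_{ij})_0 .$$

The matrix $P$ is a Gram matrix, so $P\in\mathcal P_n$. Also, $N\in\mathcal N_n$ and $Q$ is symmetric.

**Lemma 3.4** *One has $\|N\|\le C\alpha$ and $\|R\|\le C\alpha$.*

*Proof* Let $u\ge0$ with $s(u)=1$. Lemma 3.2, with $u_1=u_2=u$ and $q=0$, gives

$$u^TNu\le C\big(1+\nu(u)^2\big)=C\,u^T(bb^T+E)u .$$

Thus $C(bb^T+E)-N$ is copositive. The matrix $bb^T+E\in\mathcal D_n$ has norm at most $2$ and trace at most $2\alpha^4$. Proposition 2.1 yields the first estimate.

For a unit vector $v$, Lemma 3.3(b) gives

$$(Rv)_i^2=(\Phi_0,\Phi[v])_i^2\le C\alpha^2w_i\,|\Phi_0|_i^2 .$$

The right-hand side therefore bounds the squared norm of the $i$-th row of $R$. Sum over $i$ and use Lemma 3.3(d) and (a) to obtain $\|R\|^2\le C\alpha^2$. □

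### 3.3 The fourth-order identity

Parts (a) and (c) of Lemma 3.3 imply that

$$\|Q\|_{\rm op}\le C,\qquad|Q_{ij}|\le C\alpha^2w_iw_j .\tag{9}$$

This gives only $\|Q\|\le C\alpha^2$. The improvement needed is the following.

**Lemma 3.5** *One has $\|Q\|\le C\big(\alpha+\alpha^{2/3}\|P\|^{1/3}\big)$.*

*Proof* Put

$$\mu:=\|Q\|,\qquad\Psi:=\sum_{i,j}Q_{ij}\Phi_{ij},\qquad\Psi^i:=\sum_jQ_{ij}\Phi_j=\Phi[Qe_i].$$

By the definition of $Q$,

$$\mu^2=(\Phi_0,\Psi)_0\le C\,|\Psi|_0 .\tag{10}$$

Parts (a) and (b) of Lemma 3.3 give

$$\sum_kw_k|\Psi^k|_0\le C\mu,\qquad\sum_iw_i^{-1}|\Psi^i|_i^2\le C\alpha^2\mu^2.\tag{11}$$

Apply the operator $\sum_{i,j,k,l}Q_{ij}Q_{kl}\,\partial_i\partial_j\partial_k\partial_l$ to (5) at $h=0$. The left-hand side vanishes. On the right-hand side, each of the four derivatives falls on one of three factors, which produces $81$ terms. Let $T_0$ be the sum of the $31$ terms in which at least one factor $\Phi$ is not differentiated. Group the other $50$ terms by means of the symmetries $i\leftrightarrow j$, $k\leftrightarrow l$, $(i,j)\leftrightarrow(k,l)$, and the exchange of the two factors $\Phi$. The result is

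$$0=2|\Psi|_0^2+T_0+4T_1+8T_2+16T_3+8T_4+8T_5+4T_6,\tag{12}$$

where

$$\begin{aligned}
T_1&:=\sum_{i,j,k,l}Q_{ij}Q_{kl}(\Phi_{ik},\Phi_{jl})_0,&\qquad T_2&:=\sum_{i,j,k}Q_{ij}(\Phi_{ijk},\Psi^k)_0,\\
T_3&:=\sum_{i,j,k}Q_{ij}(\Phi_{jk},\Psi^k)_i,& T_4&:=\sum_i(\Psi^i,\Psi)_i,\\
T_5&:=\sum_{i,k}(\Psi^i,\Psi^k)_{ik},& T_6&:=\sum_{i,j,k,l}Q_{ij}Q_{kl}(\Phi_k,\Phi_l)_{ij}.
\end{aligned}$$

We estimate these terms in turn. The labels (a)–(d) refer to Lemma 3.3.

*Term $T_0$.* Each of its $31$ summands has the form $\sum_{\mathbf i,\mathbf j}H_{\mathbf i\mathbf j}(\Phi_{\mathbf j},\Phi_0)_{\mathbf i}$. Here the lengths of $\mathbf i$ and $\mathbf j$ are fixed and add up to four, and $H$ is a rearrangement of the array $(Q_{ij}Q_{kl})$, whose Euclidean norm is $\mu^2$. By the Cauchy–Schwarz inequality and (c), the summand is at most

$$C\alpha^2\mu^2\Big(\sum_{\mathbf j}w_{\mathbf j}^2\ \sum_{\mathbf i}w_{\mathbf i}|\Phi_0|_{\mathbf i}^2\Big)^{1/2}$$

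in absolute value. The first sum is at most $16$. The second is at most $|\Phi_0|_0^2$, by repeated use of (d). Hence $|T_0|\le C\alpha^2\mu^2$.

*Term $T_1$.* This is the inner product of the Kronecker product $Q\otimes Q$ with the Gram matrix of the vectors $\Phi_{ik}$. By (9) and (c),

$$|T_1|\le\|Q\|_{\rm op}^2\sum_{i,k}|\Phi_{ik}|_0^2\le C\alpha^4 .$$

*Term $T_2$.* By (c) and (11),

$$|T_2|\le C\alpha^2\sum_{i,j}|Q_{ij}|\,w_iw_j\ \sum_kw_k|\Psi^k|_0\le C\alpha^2\mu^2 .$$

*Term $T_3$.* By (c),

$$|T_3|\le C\alpha^2\sum_kw_k\sum_{i,j}|Q_{ij}|\,w_j\,w_i^{1/2}|\Psi^k|_i .$$

By the Cauchy–Schwarz inequality and (d), the inner sum is at most $\sqrt2\,\mu\,|\Psi^k|_0$. So (11) gives $|T_3|\le C\alpha^2\mu^2$.

*Term $T_4$.* By (11) and (d),

$$|T_4|\le\Big(\sum_iw_i^{-1}|\Psi^i|_i^2\Big)^{1/2}\Big(\sum_iw_i|\Psi|_i^2\Big)^{1/2}\le C\alpha\mu\,|\Psi|_0 .$$

*Term $T_5$.* One has

$$2\,|(\Psi^i,\Psi^k)_{ik}|\le\frac{w_k}{w_i}|\Psi^i|_{ik}^2+\frac{w_i}{w_k}|\Psi^k|_{ik}^2 .$$

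By symmetry, (d) and (11),

$$|T_5|\le\sum_iw_i^{-1}\sum_kw_k|\Psi^i|_{ik}^2\le\sum_iw_i^{-1}|\Psi^i|_i^2\le C\alpha^2\mu^2 .$$

*Term $T_6$.* Let $P^{ij}\in\mathcal P_n$ be the matrix whose $(k,l)$ entry is $(\Phi_k,\Phi_l)_{ij}$. Two applications of (d) show that $\sum_{i,j}w_iw_jP^{ij}\preceq P$. The matrix $\widehat Q:=(Q^2)^{1/2}\in\mathcal P_n$ has norm $\mu$ and satisfies $\pm Q\preceq\widehat Q$. Therefore, by (9),

$$|T_6|\le\sum_{i,j}|Q_{ij}|\,\langle\widehat Q,P^{ij}\rangle\le C\alpha^2\langle\widehat Q,P\rangle\le C\alpha^2\mu\,\|P\| .$$

Insert these estimates into (12). The contribution of $T_4$ is at most $|\Psi|_0^2+C\alpha^2\mu^2$, so it can be absorbed. In view of (10),

$$\mu^4\le C|\Psi|_0^2\le C\big(\alpha^4+\alpha^2\mu^2+\alpha^2\mu\|P\|\big).$$

Depending on which of the last three terms is the largest, either $\mu\le C\alpha$ or $\mu^3\le C\alpha^2\|P\|$. □

*Proof of Theorem 3.1* Let $D:=\|\delta^2M-P\|$. By (8) and Lemmas 3.4 and 3.5,

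$$D\le C\big(\alpha+\alpha^{2/3}\|P\|^{1/3}\big)\le C\big(\alpha+\alpha^{2/3}\|\delta^2M\|^{1/3}+\alpha^{2/3}D^{1/3}\big).$$

By Young's inequality, the last term contributes at most $D/2+C\alpha$. Absorb it, divide by $\delta^2$, and put $\gamma:=\alpha/\delta^2$. Since $P\in\mathcal P_n$,

$$\operatorname{dist}(M,\mathcal P_n)\le C\big(\gamma+\gamma^{2/3}\|M\|^{1/3}\big).$$

If $\gamma\le\|M\|$, the right-hand side is at most $C\gamma^{2/3}\|M\|^{1/3}$. If $\gamma>\|M\|$, the same bound follows from $\operatorname{dist}(M,\mathcal P_n)\le\|M\|$. Finally, $\gamma\le C(r+2)^4\rho(E)$. □

## 4 Maximal angle of a Parrilo cone

Two matrices close to $\mathcal P_n$ cannot be nearly opposite. This observation turns Theorem 3.1 into a bound on norms.

**Proposition 4.1** *Let $A,B\in\mathcal K_n^{(r)}$ and $E\in\mathcal D_n$ be such that $E-A-B\in\mathcal C_n$. Then*

$$\max\{\|A\|,\|B\|\}\le C\big[(r+2)^4\rho(E)+\|A+B\|\big].$$

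*Proof* Suppose, for instance, that $\|A\|\ge\|B\|$. Splitting $A$ into its positive and negative spectral parts gives

$$\|A\|\le\operatorname{dist}(A,\mathcal P_n)+\operatorname{dist}(-A,\mathcal P_n)\le\operatorname{dist}(A,\mathcal P_n)+\operatorname{dist}(B,\mathcal P_n)+\|A+B\| .$$

Both $E-A$ and $E-B$ are copositive. By Theorem 3.1,

$$\|A\|\le C\big[(r+2)^4\rho(E)\big]^{2/3}\|A\|^{1/3}+\|A+B\| ,$$

and Young's inequality completes the proof. □

**Theorem 4.2** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $r\ge0$,*

$$\frac{c}{(r+2)^4}\,n^{-1/8}\le\pi-\theta_{\max}\big(\mathcal K_n^{(r)}\big)\le\pi-\Theta(\mathcal P_n,\mathcal N_n)\le4\,n^{-1/8}.$$

*Proof* The second inequality holds because $\mathcal K_n^{(r)}$ contains $\mathcal P_n$ and $\mathcal N_n$. The third one is Proposition 1.4.

Let $A,B\in\mathcal K_n^{(r)}$ be unit matrices forming an angle $\pi-\varepsilon$. Then $\|A+B\|=2\sin(\varepsilon/2)\le\varepsilon$. Let $E$ be the projection of $A+B$ onto $\mathcal D_n$. By Moreau's decomposition theorem, $\|E\|\le\varepsilon$ and $E-A-B$ belongs to the dual cone of $\mathcal D_n$. Since $xx^T\in\mathcal D_n$ for every $x\ge0$, the matrix $E-A-B$ is copositive. Proposition 4.1 and (3) give $1\le C(r+2)^4n^{1/8}\varepsilon$. □

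*Remark 4.3* Parrilo's cones are not invariant under diagonal scaling in general (cf. Dickinson et al. 2013). Scaling does not circumvent Theorem 4.2, however. Section 3 uses only that $b$ is a positive unit vector. So Theorem 3.1 holds for every matrix $M=\Delta M'\Delta$ with $M'\in\mathcal K_n^{(r)}$ and $\Delta$ positive diagonal: take $b$ proportional to the diagonal of $\Delta$. Hence the first inequality of Theorem 4.2 holds for the angle between any two such matrices, even if their scalings differ.

### 4.1 Levels that grow with the order

Some dependence on $r$ in Theorem 4.2 is unavoidable. This is seen from a standard union bound, combined with the coefficient test for Pólya certificates (cf. Bomze and de Klerk 2002).

**Proposition 4.4** *If $r+2\le\sqrt n$, then*

$$\pi-\theta_{\max}\big(\mathcal K_n^{(r)}\big)\le22\,\sqrt{\frac{\log(2n)}{r+2}} .$$

*Proof* Put $m:=r+2$ and $a:=2\sqrt{m\log(2n)}$. Let $Z$ be a symmetric matrix with zero diagonal and independent uniform signs above the diagonal. For a fixed $z\neq0$, Hoeffding's inequality gives

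$$\operatorname{Prob}\big(|z^TZz|>a\|z\|^2\big)\le2e^{-a^2/4}=2(2n)^{-m}.$$

There are at most $n^m$ nonnegative integer vectors $z$ with $\|z\|_1=m$, and $m\ge2$. Hence one can fix $Z$ so that $|z^TZz|\le a\|z\|^2$ for all of them.

Let $E:=a\big(I_n+J_n/(m-1)\big)$ and $M:=E\pm Z$. One has

$$(x_1+\dots+x_n)^r\,x^TMx=\frac1{m(m-1)}\sum_{i_1,\dots,i_m}\Big(\sum_{p\ne q}M_{i_pi_q}\Big)x_{i_1}\cdots x_{i_m}.$$

If $z$ records the multiplicities of $(i_1,\dots,i_m)$, the inner sum equals $a\|z\|^2\pm z^TZz$, which is nonnegative. The substitution $x_i=y_i^2$ thus produces a sum of squares, and $E\pm Z\in\mathcal K_n^{(r)}$.

If $\|E\|<\|Z\|$, the angle between $E\pm Z$ and $\pm Z$ is at most $\arcsin(\|E\|/\|Z\|)$. It follows that

$$\pi-\theta_{\max}\big(\mathcal K_n^{(r)}\big)\le\pi\,\|E\|/\|Z\|,$$

and this inequality is trivial if $\|E\|\ge\|Z\|$. Since $2\le m\le\sqrt n$, one has $\|E\|\le3an/m$ and $\|Z\|\ge\sqrt3\,n/2$. It remains to note that $4\sqrt3\,\pi<22$. □

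**Corollary 4.5** *The following statements hold:*

(a) *If $r+2=n^{o(1)}$, then $\pi-\theta_{\max}(\mathcal K_n^{(r)})=n^{-1/8+o(1)}$.*

(b) *If $n\ge4$ and both matrices of an antipodal pair of $\mathcal C_n$ belong to $\mathcal K_n^{(r)}$, then*

$$r+2\ge c\,n^{1/32}(\log n)^{-1/8}.$$

*Proof* Part (a). This is immediate from Theorem 4.2.

Part (b). The hypothesis means that $\theta_{\max}(\mathcal K_n^{(r)})=\theta_{\max}(\mathcal C_n)$. Proposition 4.4, used at level $\lfloor\sqrt n\rfloor-2$, gives $\pi-\theta_{\max}(\mathcal C_n)\le Cn^{-1/4}\sqrt{\log n}$. Compare this with Theorem 4.2. □

Goldberg and Shaked-Monderer (2014, Section 6) asked whether $\Theta(\mathcal P_n,\mathcal N_n)$ is the maximal angle of $\mathcal C_n$. Part (b) rules this out for large $n$, and does the same for every fixed level of the hierarchy. Theorem 4.2 shows what remains true: $\Theta(\mathcal P_n,\mathcal N_n)$ gives the correct order of the gap to $\pi$ at each fixed level.

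### 4.2 A Gram matrix versus a Parrilo cone

Since Proposition 4.1 does not involve $n$, it also applies to Example 1.2, where the number of columns may be arbitrarily large.

**Corollary 4.6** *Let $V$ be a $d\times n$ matrix with unit columns. Let $a>0$ and $1\le k\le\sqrt n$. If $a(I_n+J_n/k)-V^TV\in\mathcal K_n^{(r)}$, then*

$$k\le C\,\big[(r+2)^4a\big]^{4/3}\,d^{2/3}.$$

*Proof* Put $E:=a(I_n+J_n/k)$, $A:=V^TV$ and $B:=E-A$. One has $\operatorname{tr}E\le2an$ and $\|E\|\le2an/k$, so $\rho(E)\le2ank^{-3/4}$. The matrix $A\in\mathcal P_n$ has trace $n$ and rank at most $d$, so $\|A\|\ge n/\sqrt d$. Proposition 4.1 and (3) yield $d^{-1/2}\le C(r+2)^4ak^{-3/4}$. □

*Example 4.7* The exponent $2/3$ cannot be lowered, even for $r=0$ and $a=1$. Let $q$ be a prime power and consider the strongly regular graph used by Goldberg and Shaked-Monderer (2014), namely the collinearity graph of a generalized quadrangle of order $(q,q^2)$. It has $n=(q+1)(q^3+1)$ vertices and degree $q(q^2+1)$. Its least eigenvalue is $-(q^2+1)$, with multiplicity $d=q(q^2-q+1)$.

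Write the projection onto the corresponding eigenspace, scaled to have unit diagonal, as $V^TV$ with $V$ of size $d\times n$. Its entries equal $-1/q$ on adjacent pairs and $1/q^2$ on distinct nonadjacent pairs. Thus $I_n+J_n/k-V^TV\in\mathcal N_n$ for $k=q^2$, and $d^{2/3}\le k\le\sqrt n$.

*Remark 4.8* The exponent $1/8$ in Theorem 4.2 is sharp at each fixed level, but we do not claim that the power $(r+2)^4$ is optimal. We do not know whether, for fixed $r\ge1$, the ratio of $\pi-\theta_{\max}(\mathcal K_n^{(r)})$ to $\pi-\Theta(\mathcal P_n,\mathcal N_n)$ tends to one. Finally, Lemma 3.2 uses that the multiplier is a power of a linear form. Certificates with arbitrary polynomial denominators are not covered.

## References

Barak B, Hopkins S, Kelner J, Kothari PK, Moitra A, Potechin A (2019) A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J Comput 48:687–735

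Baraniuk R, Davenport M, DeVore R, Wakin M (2008) A simple proof of the restricted isometry property for random matrices. Constr Approx 28:253–263

Barbarino G, Gillis N, Sossa D (2025) Computing the least cone-constrained singular value of matrices. arXiv:2504.04069

Bomze IM, de Klerk E (2002) Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J Global Optim 24:163–185

de Oliveira W, Sessa V, Sossa D (2023) Computing critical angles between two convex cones. arXiv:2310.00081

Dickinson PJC, Dür M, Gijben L, Hildebrand R (2013) Scaling relationship between the copositive cone and Parrilo's first level approximation. Optim Lett 7:1669–1679

Goldberg F, Shaked-Monderer N (2014) On the maximal angle between copositive matrices. Electron J Linear Algebra 27:837–850

Hiriart-Urruty JB, Seeger A (2010) A variational approach to copositive matrices. SIAM Rev 52:593–629

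Iusem A, Seeger A (2005) On pairs of vectors achieving the maximal angle of a convex cone. Math Program 104:501–523

Kunisky D, Yu X (2023) A degree 4 sum-of-squares lower bound for the clique number of the Paley graph. In: Proceedings of the 38th Computational Complexity Conference

Laurent M, Vargas LF (2023) Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. Math Oper Res 48:1017–1043

Mohanty S, Raghavendra P, Xu J (2020) Lifting sum-of-squares lower bounds: degree-2 to degree-4. In: Proceedings of the 52nd ACM Symposium on Theory of Computing

Needell D, Tropp JA (2009) CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl Comput Harmon Anal 26:301–321

Parrilo PA (2000) Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization. PhD thesis, California Institute of Technology

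Seeger A, Sossa D (2016) Critical angles between two convex cones II. Special cases. TOP 24:66–87

Shen J, Zhong H (2026) Explicit separators for consecutive levels of Parrilo's sum-of-squares hierarchy over the copositive cone. arXiv:2608.27743

Stengle G (1996) Complexity estimates for the Schmüdgen Positivstellensatz. J Complexity 12:167–174

Zhang S (2024) Extremal values for the square energies of graphs. arXiv:2409.15504

Zuluaga LF, Vera J, Peña J (2006) LMI approximations for cones of positive semidefinite forms. SIAM J Optim 16:1076–1091
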